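\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\title{Lower Bounds on the Number of Local Minima in the Least Trimmed Squares Regression Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\const}{\mathrm{const}}

\begin{document}

\maketitle

\begin{abstract}
For $n$ observations in general position and $p$ regression parameters, the least median of squares objective is known to have exactly $\binom{p+\lfloor (n-1)/2\rfloor}{p}=O(n^{p})$ local minima. We examine how far this count extends to other criteria that discard the same number of residuals, when $p$ is fixed and the design is not required to have an intercept. It is shown that the least trimmed squares objective can have $n^{p}e^{\Omega(\sqrt{\log n})}$ local minima. Their largest possible number is $n^{p+o(1)}$ if and only if the $k$-set conjecture holds in dimension $p+1$. A lower bound of the same form holds for every power $1<q<\infty$ of the residuals and all positive nonincreasing weights on the retained ranks. When these weights are distinct, the largest number of local minima is $\Theta(n^{2p})$. Consequences for search algorithms are also given.
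\end{abstract}

\section{Introduction}

The {\it least median of squares\/} (LMS) and {\it least trimmed squares\/} (LTS) methods of Rousseeuw \cite{Rous84} fit a linear regression while ignoring the largest residuals. Both lead to optimization problems with many local minima.

Consider $n$ observations $(x_{i},y_{i})\in\R^{p}\times\R$. The vectors $x_{i}$ are arbitrary; in particular, an intercept is not imposed. For $\theta\in\R^{p}$ put $r_{i}(\theta)=|y_{i}-x_{i}^{\top}\theta|$, and let $r_{(1)}\leq\ldots\leq r_{(n)}$ be these numbers in order. Fix $h$ with $p<h<n$, and let $k=n-h$. The standard choice is $h=\lfloor n/2\rfloor+1$. The LMS method minimizes $r_{(h)}(\theta)$. We study the objective function
\begin{equation}\label{equ1}
F(\theta)=\sum_{i=1}^{n}w_{i}\,r_{(i)}(\theta)^{q},\qquad
w_{1}\geq\ldots\geq w_{h}>0=w_{h+1}=\ldots=w_{n},
\end{equation}
where $1<q<\infty$. If $w_{1}=\ldots=w_{h}=1$, we speak of {\it trimming weights}. For these weights $q=2$ gives LTS, and $F^{1/q}$ tends to the LMS objective as $q\to\infty$. Other weights with $q=2$ give the least weighted squares method \cite{Vise11}.

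Krivulin \cite{Kriv92} found that, for data in general position, $r_{(h)}(\theta)$ has exactly
\begin{equation}\label{equ2}
\binom{p+k}{p}
\end{equation}
local minima, and he based an exact algorithm on listing them. Related counts for linear programs appear in \cite{Clar93,Gart01}. Less is known for LTS. The exact algorithms of \cite{Klou10,Moun14} examine $O(n^{p+1})$ subsets of the observations, and $O(n^{2})$ subsets suffice for a straight line with an intercept \cite{Hoss95}. The order $n^{p}$ is also quoted for the number of least squares problems solved by methods based on hyperplane arrangements \cite{Meng26}. We know of no earlier lower bound on the number of local minima that exceeds this order.

Point sets with many $k$-sets \cite{Erdo73,Niva08,Toth01} produce objective functions with more than $O(n^{p})$ smooth pieces. This does not settle the question, because a piece need not contain a local minimum. The same point sets give many pieces to the LMS objective, and yet (\ref{equ2}) holds.

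The aim of this paper is to show that even the order of magnitude of (\ref{equ2}) is lost for all the functions (\ref{equ1}). For fixed $p$ and $h=\lfloor n/2\rfloor+1$, each of them has $n^{p}e^{\Omega(\sqrt{\log n})}$ local minima for some data in general position. Section~2 represents $F$ as a minimum of convex functions. Section~3 gives upper bounds and shows how a few observations can shape $F$ near a prescribed point. Section~4 contains the main results: the lower bound, an equivalence with the $k$-set conjecture for trimming weights, and the exact order $n^{2p}$ for distinct positive weights. Applications are discussed in Section~5.

\section{Representation of the Problem}

We describe an observation by its {\it signed residual\/} $y_{i}-x_{i}^{\top}\theta$, which can be any affine function of $\theta$. The data are in {\it general position\/} if any $p$ of the $x_{i}$ are linearly independent, and there is no $\theta$ at which $p+1$ of the $r_{i}$ vanish or $p+2$ of them coincide. Almost all data have this property. We fix $q$ and denote by $M_{p}(w)$ the largest number of local minima of (\ref{equ1}) over data in general position.

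Since the weights are nonincreasing, the rearrangement inequality gives
\begin{equation}\label{equ3}
F(\theta)=\min_{\pi}G_{\pi}(\theta),\qquad
G_{\pi}(\theta)=\sum_{i=1}^{n}w_{i}\,r_{\pi(i)}(\theta)^{q},
\end{equation}
where $\pi$ runs over all permutations. This is the counterpart of the min--max representation in \cite{Kriv92}. We call $\pi$ {\it active\/} at $\theta$ if $G_{\pi}(\theta)=F(\theta)$. The next fact is well known for LTS (see \cite{Klou10}).

\begin{lemma}\label{lem1}
For data in general position, a local minimum of $F$ is the unique minimizer of $G_{\pi}$ for every $\pi$ active at it. Hence the local minima are finite in number and strict.
\end{lemma}

\begin{proof}
We have $G_{\pi}\geq F$ with equality at the point, so the point is a local minimum of $G_{\pi}$. This function is strictly convex, because any $h$ of the $x_{i}$ span $\R^{p}$. A local minimum of $F$ that is not strict would be a limit of other local minima, which finiteness excludes.
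\end{proof}

Our examples will be degenerate, and we pass to general position as follows. Call a closed ball a {\it trap\/} for a continuous function if the value at its centre is less than all values on its boundary. A trap contains a local minimum, and it remains a trap under uniformly small changes of the function. Every strict local minimum is the centre of arbitrarily small traps. Therefore, if $F$ has $L$ disjoint traps or $L$ strict local minima for some data, then it has at least $L$ local minima for all nearby data, and $M_{p}(w)\geq L$.

As a first use of this remark, we show how to raise the dimension.

\begin{lemma}\label{lem2}
Let $w'=(w_{0},w_{1},\ldots,w_{n},0,\ldots,0)$, where $w_{0}\geq w_{1}$ and $T-1$ zeros are appended. Then $M_{p+1}(w')\geq T\,M_{p}(w)$.
\end{lemma}

\begin{proof}
Take data in general position with $M_{p}(w)$ local minima, and let $R$ exceed all $r_{i}$ at these minima. Introduce a new parameter $\eta$ and $T$ new signed residuals $2R(\eta-t)$, $t=1,\ldots,T$. Let $F'$ be the new objective function, and let $\theta^{*}$ be a local minimum of $F$.

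Near $(\theta^{*},t)$ the new residuals other than the $t$th are the largest, and have weight zero. Thus $F'(\theta,\eta)\geq F'(\theta,t)=F(\theta)$ there, and $F(\theta)>F(\theta^{*})$ if $\theta\neq\theta^{*}$. At most $p$ old residuals vanish at $\theta^{*}$. For $\eta\neq t$ close to $t$, the $t$th new residual therefore has a positive weight, and $F'(\theta^{*},\eta)>F(\theta^{*})$. So every $(\theta^{*},t)$ is a strict local minimum of $F'$.
\end{proof}

\section{An Analysis of the Objective Function}

We first recall the $k$-set problem (see \cite[Chapter~11]{Mato02}). A {\it $k$-set\/} of a finite set in $\R^{d}$ is a subset of size $k$ that a hyperplane strictly separates from the other points. Given $\nu>d$ points with no $d+1$ on a hyperplane, a {\it $j$-facet\/} is an oriented hyperplane through $d$ of them with exactly $j$ points on its positive side. Let $e_{d}(\nu)$ be the largest number of $j$-facets, over all such sets and all $j$. By the {\it $k$-set conjecture in dimension\/} $d$ we mean the statement
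\[
e_{d}(\nu)=O(\nu^{d-1+\varepsilon})\quad\mbox{for every }\varepsilon>0.
\]
For $d=2$ it is due to Erd\H{o}s, Lov\'{a}sz, Simmons and Straus \cite{Erdo73}. T\'{o}th \cite{Toth01} proved that $e_{d}(\nu)\geq\nu^{d-1}e^{\Omega(\sqrt{\log\nu})}$ for fixed $d\geq2$. Nivasch \cite{Niva08} proved that, for an absolute constant $c>0$ and all large even $\nu$,
\begin{equation}\label{equ4}
e_{2}(\nu)\geq c\,\nu E(\nu),\qquad
E(\nu)=\frac{\exp\sqrt{\ln4\cdot\ln\nu}}{\sqrt{\ln\nu}}.
\end{equation}

Standard arguments give the following upper bounds.

\begin{lemma}\label{lem3}
For fixed $p$ we have $M_{p}(w)=O(n^{2p})$. For trimming weights, $M_{p}(w)\leq2^{p+1}e_{p+1}(2n)$.
\end{lemma}

\begin{proof}
In general position no two of the functions $\pm(y_{i}-x_{i}^{\top}\theta)$ are identical. Hence, arbitrarily close to a local minimum $\theta$, there is a point $\theta'$ at which all $r_{i}$ differ. If $\theta'$ is close enough, the permutation $\pi$ that sorts the $r_{i}(\theta')$ is active at $\theta$. By Lemma~\ref{lem1}, $G_{\pi}$ determines $\theta$. The sorting permutation is constant on each cell cut out by the hyperplanes $y_{i}-x_{i}^{\top}\theta=\pm(y_{j}-x_{j}^{\top}\theta)$, and there are $O(n^{2p})$ such cells.

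For trimming weights, $G_{\pi}$ is determined by the indices of the $k$ largest residuals at $\theta'$. These residuals are the $k$ largest inner products of $(\theta',1)$ with the $2n$ points $\pm(-x_{i},y_{i})$. They thus correspond to a $k$-set in $\R^{d}$, $d=p+1$.

Perturb the points so that no $d+1$ lie on a hyperplane; every $k$-set survives. The affine functions that are nonnegative on a given $k$-set and nonpositive on the other points form a pointed cone. An extreme ray of the cone defines a $j$-facet. The $k$-set consists of the $j$ points on its positive side and $k-j$ of the $d$ points on it. So the number of $k$-sets is at most $\sum_{j}\binom{d}{k-j}e_{d}(2n)\leq2^{d}e_{d}(2n)$.
\end{proof}

For lower bounds we use the dual form of a facet. Given $\nu$ affine functions on $\R^{p}$, call $v\in\R^{p}$ a {\it vertex of level\/} $j$ if, for some $z$, exactly $j$ functions are less than $z$ at $v$, exactly $p+1$ are equal to $z$ at $v$, and the gradients of the latter are affinely independent.

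There exist $\nu$ functions with at least $e_{p+1}(\nu)/2$ vertices of one level. Indeed, take an extremal set of points $(\alpha_{i},\beta_{i})\in\R^{p}\times\R$. After a rotation, every $j$-facet has an equation $\alpha^{\top}v+\beta=z$. After a reflection, at least half of them have the positive side $\alpha^{\top}v+\beta<z$. Each of these gives a vertex $v$ of level $j$ for the functions $\alpha_{i}^{\top}\theta+\beta_{i}$. The vertices are distinct, since $v$ and $j$ determine $z$.

A vertex of the residuals can be a local minimum of the LMS objective only if the convex hull of its $p+1$ gradients contains the origin \cite{Kriv92}. The smaller residuals play no part in this condition. In (\ref{equ1}) they do, and the next lemma shows that $2p$ of them can add any strictly convex quadratic polynomial to $F$ near a given point.

\begin{lemma}\label{lem4}
Let $V\subset\R^{p}$ consist of $m$ points, where $2p\leq h$ and $2p(m-1)\leq k$. For each $v\in V$ let $P_{v}$ be a strictly convex quadratic polynomial on $\R^{p}$. Suppose that $n-2pm$ signed residuals are given in the form $\rho_{i}(\theta)=\ell_{i}(\theta)+\delta s_{i}$, where the $s_{i}$ are constants and the affine functions $\ell_{i}$ exceed $1$ on $V$. Then for each $\delta>0$ one can add $2pm$ observations so that, for every $v\in V$,
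\begin{equation}\label{equ5}
F(v+\delta u)=\sum_{i=1}^{n-2pm}w_{2p+i}\,\rho_{(i)}(v+\delta u)^{q}
+\delta P_{v}(u)+C_{v}(\delta)+o(\delta)
\end{equation}
as $\delta\to0$, uniformly for bounded $u$. Here $C_{v}(\delta)$ does not depend on $u$.
\end{lemma}

\begin{proof}
Fix numbers $0<\xi_{1}<\ldots<\xi_{2p}<1$. For $l=1,\ldots,p$ put
\[
\psi_{l}(\tau)=w_{2l-1}|\xi_{2l-1}+\tau|^{q}+w_{2l}|\xi_{2l}-\sigma_{l}\tau|^{q},
\]
where $\sigma_{l}>0$ is chosen so that $\psi_{l}'(0)=0$. Since $q>1$, we have $\psi_{l}(\tau)=\psi_{l}(0)+\gamma_{l}\tau^{2}+O(|\tau|^{3})$ with $\gamma_{l}>0$.

Write $P_{v}(u)=\|U_{v}(u-u_{v})\|^{2}+\const$ with a nonsingular matrix $U_{v}$. We may multiply $U_{v}$ on the left by any orthogonal matrix. We may therefore assume that no coordinate of $U_{v}(v'-v)$ vanishes for $v'\in V\setminus\{v\}$. Let $A_{vl}(u)$ be the $l$th coordinate of $U_{v}(u-u_{v})$ divided by $\sqrt{\gamma_{l}}$. For each $v$ and $l$, add the two signed residuals
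\[
\xi_{2l-1}+\sqrt{\delta}\,A_{vl}\Big(\frac{\theta-v}{\delta}\Big),\qquad
\xi_{2l}-\sigma_{l}\sqrt{\delta}\,A_{vl}\Big(\frac{\theta-v}{\delta}\Big).
\]
We call these the {\it leverage points\/} of $v$.

Let $\theta=v+\delta u$ with $u$ bounded and $\delta$ small. The leverage points of every $v'\neq v$ have absolute residuals of exact order $\delta^{-1/2}$. They take the last $2p(m-1)$ ranks, whose weights are zero. The residuals of the leverage points of $v$ tend to $\xi_{1},\ldots,\xi_{2p}$, so they take the first $2p$ ranks in this order. Their contribution to $F$ is
\[
\sum_{l=1}^{p}\psi_{l}\big(\sqrt{\delta}\,A_{vl}(u)\big)
=\sum_{l=1}^{p}\psi_{l}(0)+\delta\|U_{v}(u-u_{v})\|^{2}+O(\delta^{3/2}).
\]
The $\rho_{i}$ are positive and take the remaining ranks, which gives (\ref{equ5}).
\end{proof}

As an illustration, take trimming weights, $p=k=1$, $V=\{0\}$ and $\rho_{i}(\theta)=2+i\theta-\delta i^{2}/2$ for $i=1,\ldots,n-2$. With a suitable $P_{0}$, the term of order $\delta$ in (\ref{equ5}) is a positive multiple of
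\[
u^{2}/2-\max_{i}\,(iu-i^{2}/2)=\min_{i}\,(u-i)^{2}/2.
\]
So $F$ can have $n-2$ local minima in a case where (\ref{equ2}) gives two.

Lemma~\ref{lem4} serves only $O(n)$ points, so each of them has to yield many local minima. The following identity makes this possible. Let
\[
H=\{\omega\in\R^{p+1}:\ \omega_{0}+\ldots+\omega_{p}=0\}.
\]
Given integers $1\leq t\leq a$ and $\omega\in H$, denote by $S_{t}(\omega)$ the sum of the $t$ smallest of the numbers $\omega_{i}+s$, where $i=0,\ldots,p$ and $s=1,\ldots,a$. Let $\Lambda_{t}\subset H$ consist of the points $\frac{t}{p+1}(1,\ldots,1)-\lambda$, where $\lambda$ runs over the nonnegative integer vectors with $\lambda_{0}+\ldots+\lambda_{p}=t$.

\begin{lemma}\label{lem5}
For $\omega\in H$ we have
\begin{equation}\label{equ6}
S_{t}(\omega)+\tfrac{1}{2}\|\omega\|^{2}=\tfrac{1}{2}\dist(\omega,\Lambda_{t})^{2}+\const.
\end{equation}
\end{lemma}

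\begin{proof}
A smallest sum of $t$ numbers takes an initial segment $s=1,\ldots,\lambda_{i}$ for each $i$. Hence
\[
S_{t}(\omega)+\tfrac{1}{2}\|\omega\|^{2}
=\min_{\lambda}\sum_{i=0}^{p}\Big(\lambda_{i}\omega_{i}+\frac{\lambda_{i}(\lambda_{i}+1)}{2}+\frac{\omega_{i}^{2}}{2}\Big)
=\min_{\lambda}\tfrac{1}{2}\|\omega+\lambda\|^{2}+\frac{t}{2}.
\]
The component of $\omega+\lambda$ orthogonal to $H$ is always $\frac{t}{p+1}(1,\ldots,1)$, and (\ref{equ6}) follows.
\end{proof}

\section{The Number of Local Minima}

Put $\mu=\min\{h,k\}$. We replace each function of a family with many vertices by $a$ close, equally spaced copies. In dual form this step is taken from the constructions in \cite{Niva08,Toth01}. We then use leverage points to create local minima at every vertex, whatever its gradients are. Define
\[
D(\omega)=\sum_{t=1}^{a}\Delta_{t}S_{t}(\omega),\qquad
\Delta_{t}=w_{h-a+t}-w_{h-a+t+1}\geq0.
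\]

\begin{lemma}\label{lem6}
Let $a,m\geq1$, $m\leq\lceil e_{p+1}(\nu)/2\rceil$ and $a\nu+2pm\leq\mu$. If $P$ is a strictly convex quadratic polynomial on $H$ and $P+D$ has $L$ strict local minima, then $M_{p}(w)\geq mL$.
\end{lemma}

\begin{proof}
Take $\nu$ affine functions and a set $V$ of $m$ vertices of one level $j$. Vertices persist under small perturbations, and the position of a vertex depends only on its own $p+1$ functions. We may thus assume that the other functions take distinct values at each $v\in V$. By adding a common constant, we may also assume that all values on $V$ lie between $3$ and some $R$.

For each function $\ell$ introduce the $a$ signed residuals $\ell(\theta)+\delta s$, $s=1,\ldots,a$. Add $n_{1}$ constant residuals equal to $2$ and $n_{2}$ equal to $R+1$, where
\[
n_{1}=h-2p-a(j+1),\qquad n_{2}=k-2p(m-1)-a(\nu-j-1).
\]
Both numbers are nonnegative, and $a\nu+n_{1}+n_{2}=n-2pm$. So Lemma~\ref{lem4} applies, and it remains to choose the $P_{v}$.

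Let $\ell_{0},\ldots,\ell_{p}$ be the functions with the common value $z$ at $v\in V$. Let $g_{0},\ldots,g_{p}$ be their gradients and $g$ the mean of the gradients. Put $\omega_{i}(u)=(g_{i}-g)^{\top}u$. By affine independence, $u\mapsto\omega(u)$ is a linear isomorphism of $\R^{p}$ onto $H$. At $\theta=v+\delta u$ the copies of $\ell_{0},\ldots,\ell_{p}$ are equal to
\[
z+\delta\big(g^{\top}u+\omega_{i}(u)+s\big).
\]
For bounded $u$ and small $\delta$ they take consecutive ranks, the first being $2p+n_{1}+aj+1=h-a+1$. By Taylor's formula and summation by parts, their contribution to $F$ is
\[
\const+\delta qz^{q-1}\big(D(\omega(u))+\mbox{a linear function of }u\big)+O(\delta^{2}).
\]
The copies of every other function keep fixed ranks. Up to $O(\delta^{2})$, they contribute a constant plus $\delta$ times an affine function of $u$.

Choose $P_{v}(u)$ to be $qz^{q-1}P(\omega(u))$ minus the sum of all these affine terms. Then (\ref{equ5}) becomes
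\begin{equation}\label{equ7}
F(v+\delta u)=C_{v}'(\delta)+\delta qz^{q-1}(P+D)(\omega(u))+o(\delta),
\end{equation}
where $C_{v}'(\delta)$ does not depend on $u$. For small $\delta$ this gives $L$ disjoint traps within distance $O(\delta)$ of each of the $m$ vertices.
\end{proof}

We now come to the main results. The first bounds the number of local minima of LTS on both sides in terms of the $k$-set problem.

\begin{theorem}\label{the1}
Let $1<q<\infty$, and let $w$ be trimming weights. If $\nu\geq p+2$ and $4p\nu^{p+1}\leq\mu$, then
\begin{equation}\label{equ8}
\frac{\mu^{p}}{2^{p+1}p!}\cdot\frac{e_{p+1}(\nu)}{\nu^{p}}\;\leq\;M_{p}(w)\;\leq\;2^{p+1}e_{p+1}(2n).
\end{equation}
For fixed $p$ and $h=\lfloor n/2\rfloor+1$, the bound $M_{p}(w)=O(n^{p+\varepsilon})$ holds for every $\varepsilon>0$ if and only if the $k$-set conjecture holds in dimension $p+1$.
\end{theorem}

\begin{proof}
The upper bound is in Lemma~\ref{lem3}. For trimming weights $D=S_{a}$. Take $P(\omega)=\frac{1}{2}\|\omega\|^{2}$. By (\ref{equ6}), every point of $\Lambda_{a}$ is a strict local minimum of $P+D$. Under the conditions of Lemma~\ref{lem6} we obtain
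\begin{equation}\label{equ9}
M_{p}(w)\geq m\binom{p+a}{p}.
\end{equation}
Each vertex thus carries as many local minima as (\ref{equ2}) gives for a whole LMS problem with $a$ discarded residuals.

Put $m=\lceil e_{p+1}(\nu)/2\rceil$ and $a=\lfloor\mu/(2\nu)\rfloor$. Since $m\leq\binom{\nu}{p+1}\leq\nu^{p+1}$, we have $a\nu+2pm\leq\mu$. Also $\binom{p+a}{p}\geq(a+1)^{p}/p!\geq(\mu/(2\nu))^{p}/p!$, and (\ref{equ8}) follows.

The conjecture implies the bound on $M_{p}(w)$ by Lemma~\ref{lem3}. Conversely, assume that bound. Given $\nu$, take $n=8p\nu^{p+1}+1$, so that $\mu=4p\nu^{p+1}$. Then (\ref{equ8}) gives $e_{p+1}(\nu)/\nu^{p}=O(n^{\varepsilon})=O(\nu^{(p+1)\varepsilon})$ for every $\varepsilon>0$.
\end{proof}

For general weights, let $J$ be the number of distinct values among $w_{1},\ldots,w_{h}$. When $J$ is large, a different construction gives more.

\begin{lemma}\label{lem7}
If $J\geq2p$, then $M_{p}(w)\geq\big(kJ/(8p^{2})\big)^{p}$.
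\end{lemma}

\begin{proof}
Split the ranks $1,\ldots,h$ into $p$ consecutive blocks, each with at least $\lfloor J/p\rfloor$ distinct weights. Consider one block, with weights $\tilde{w}_{0}\geq\ldots\geq\tilde{w}_{N}$. For $i=1,\ldots,N$ let $u_{i}\in[0,1)$ be given by
\[
\Big(\frac{1+u_{i}}{1-u_{i}}\Big)^{q-1}=\frac{\tilde{w}_{0}}{\tilde{w}_{i}}.
\]
Then $u_{i}$ is the unique minimizer of $\tilde{w}_{0}|1-u|^{q}+\tilde{w}_{i}|1+u|^{q}$. We have $u_{i}\leq u_{i+1}$, with equality exactly when $\tilde{w}_{i}=\tilde{w}_{i+1}$. Sort the $N+1$ numbers
\begin{equation}\label{equ10}
1-u,\qquad1+u,\qquad1+(u_{i}+u_{i+1})/2\quad(1\leq i<N),
\end{equation}
and let $f(u)$ be the sum of their $q$th powers with the weights of the block.

Suppose that $\tilde{w}_{i}<\tilde{w}_{0}$ and that $u$ is near $u_{i}$. Then $1-u$ is the smallest number in (\ref{equ10}). The number $1+u$ and the constants equal to $1+u_{i}$ together fill exactly the ranks of weight $\tilde{w}_{i}$. Hence $f(u)=\tilde{w}_{0}(1-u)^{q}+\tilde{w}_{i}(1+u)^{q}+\const$ near $u_{i}$. So $f$ has at least $\lfloor J/p\rfloor-1\geq J/(4p)$ strict local minima. Near them, in all blocks, the numbers (\ref{equ10}) lie in an interval $(\varepsilon,2)$ with $\varepsilon>0$.

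Let $f_{l}$ be the function of the $l$th block. Put $z_{l}=(2/\varepsilon)^{l}$ and $T=\lfloor k/(2p)\rfloor+1$, and take $K>2z_{p}+2$. For the $l$th block, use as signed residuals its constants in (\ref{equ10}) multiplied by $z_{l}$, and the functions
\[
z_{l}\big(1\pm(\theta_{l}-Kt)\big),\qquad t=1,\ldots,T.
\]
Add $k-2p(T-1)$ constants equal to $K$, which makes $n$ observations in all.

For each $l$ choose $t_{l}\in\{1,\ldots,T\}$, and let $\theta_{l}-Kt_{l}$ be near one of the above minima of $f_{l}$. The added constants and the residuals with $t\neq t_{l}$ exceed $2z_{p}$ in absolute value, and there are $k$ of them. The other residuals of the $l$th block lie in $(2z_{l-1},2z_{l})$, so they take the ranks of that block. Thus locally $F(\theta)=\sum_{l}z_{l}^{q}f_{l}(\theta_{l}-Kt_{l})$. This gives at least $(TJ/(4p))^{p}$ strict local minima, and $T\geq k/(2p)$.
\end{proof}

The two constructions together cover all weights.

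\begin{theorem}\label{the2}
For every $p\geq1$ there are $c>0$ and $\mu_{0}$ such that, for all $1<q<\infty$ and all weights in (\ref{equ1}) with $\mu\geq\mu_{0}$,
\begin{equation}\label{equ11}
M_{p}(w)\;\geq\;c\,\mu^{p}\max\Big\{\frac{E(\mu)}{J},\;J^{p}\Big\}\;\geq\;c\,\mu^{p}E(\mu)^{p/(p+1)}.
\end{equation}
\end{theorem}

\begin{proof}
Write $E=E(\mu)$ and let $\mu$ be large. The second inequality follows by comparing $J$ with $E^{1/(p+1)}$. Lemma~\ref{lem7} gives the bound $c\mu^{p}J^{p}$ for $J\geq2p$. For $J<2p$ the maximum in (\ref{equ11}) is $E/J$, and for $J>\sqrt{E}$ it is $J^{p}$. It is therefore enough to prove the bound $c\mu^{p}E/J$ for $J\leq\sqrt{E}$.

Put $T=\lfloor\mu/(2p)\rfloor$. Delete from $w$ the first $p-1$ weights and $(p-1)(T-1)$ zeros. At least $\mu/2$ positive weights and $\mu/2$ zeros remain. By Lemma~\ref{lem2}, applied $p-1$ times, it suffices to find $\Omega(\mu E/J)$ local minima in dimension one for the shortened sequence. From now on $w$ and $h$ refer to that sequence, while $\mu$, $E$ and $J$ keep their values.

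Choose an even $\nu$ between $\mu/(2E)$ and $\mu/E$. Since
\[
\sqrt{\ln\mu}-\sqrt{\ln\nu}\leq\frac{\ln(2E)}{\sqrt{\ln\mu}}=O(1),
\]
we have $E(\nu)=\Omega(E)$, and (\ref{equ4}) gives $e_{2}(\nu)=\Omega(\mu)$. Take $a=\lfloor E/4\rfloor$ and $m=\lfloor c_{1}\mu\rfloor$, where $c_{1}\leq1/8$ is a small positive absolute constant. Then $m\leq e_{2}(\nu)/2$ and $a\nu+2m\leq\mu/2$, so Lemma~\ref{lem6} applies.

Identify $\omega=(u,-u)\in H$ with $u\in\R$. Identity (\ref{equ6}) reads
\[
S_{t}(u)+u^{2}=\dist\big(u,\{-t/2,\,-t/2+1,\ldots,t/2\}\big)^{2}+\const.
\]
Thus $S_{t}$ is affine for $u\geq t/2$, while $S_{t}(u)+u^{2}=\dist(u,\Z+t/2)^{2}+\const$ for $|u|\leq t/2$.

The last $a$ positive weights take at most $J$ values. So there are integers $0\leq t_{0}<t_{1}\leq a$ such that $t_{1}-t_{0}\geq a/J$ and $\Delta_{t}=0$ for $t_{0}<t<t_{1}$. On the interval $[t_{0}/2,t_{1}/2]$ the sum $\sum_{t\leq t_{0}}\Delta_{t}S_{t}$ coincides with an affine function $A$. Put
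\[
P(u)=Wu^{2}-A(u),\qquad W=\sum_{t\geq t_{1}}\Delta_{t}=w_{h-a+t_{1}}>0.
\]
On the same interval,
\[
P(u)+D(u)=\sum_{t\geq t_{1}}\Delta_{t}\dist(u,\Z+t/2)^{2}+\const.
\]
The right-hand side has period $1$ and is strictly convex between consecutive multiples of $1/2$. Its global minimizers are therefore strict local minima, and at least $(t_{1}-t_{0})/2-1$ of them lie inside the interval. Since $J\leq\sqrt{E}$ and $E$ is large, this number is at least $a/(2J)-1\geq E/(16J)$. Lemma~\ref{lem6} now gives at least $mE/(16J)=\Omega(\mu E/J)$ local minima.
\end{proof}

Finally, let $p$ be fixed and $h=\lfloor n/2\rfloor+1$. Taking $J=1$ in (\ref{equ11}), we see that the LTS objective can have
\begin{equation}\label{equ12}
\Omega\bigg(n^{p}\,\frac{\exp\sqrt{\ln4\cdot\ln n}}{\sqrt{\ln n}}\bigg)
\end{equation}
local minima. For all weights, (\ref{equ11}) gives $M_{p}(w)\geq n^{p}e^{\Omega(\sqrt{\log n})}$. If the positive weights are distinct, then $J=h$, and (\ref{equ11}) with Lemma~\ref{lem3} gives $M_{p}(w)=\Theta(n^{2p})$.

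\section{Applications}

Throughout this section $p$ is fixed and $h=\lfloor n/2\rfloor+1$.

\paragraph*{Choice of a criterion.}
The count (\ref{equ2}) cannot be lowered by changing the criterion while keeping its exact fits. Consider any continuous nonnegative function of the residuals that vanishes exactly when at least $h$ of them do. Take $p+k$ observations in general position and $h-p$ observations with $x_{i}=0$, $y_{i}=0$. The objective then vanishes at exactly $\binom{p+k}{p}$ points, which are centres of disjoint traps. Hence it has at least that many local minima for some data in general position. Among all such criteria, LMS has the smallest worst-case number of local minima.

For $q=1$ the order $n^{p}$ is retained. A strict local minimum of $F$ is then a strict local minimum of a piecewise linear function $G_{\pi}$. If fewer than $p$ residuals vanished there, $G_{\pi}$ would be locally affine along a line through the point. So in general position there are at most $\binom{n}{p}$ strict local minima. With (\ref{equ2}) and Theorem~\ref{the2}, this shows that the $l_{q}$-norm of the $h$ smallest residuals, $1\leq q\leq\infty$, has $O(n^{p})$ strict local minima in the worst case exactly when $q=1$ or $q=\infty$.

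\paragraph*{Exhaustive search and concentration steps.}
By (\ref{equ12}), an LTS algorithm that lists all local minima for arbitrary designs cannot confine itself to $O(n^{p})$ candidates. By Theorem~\ref{the1}, a worst-case bound of $n^{p+o(1)}$ candidates would prove the $k$-set conjecture in dimension $p+1$.

The concentration step of Rousseeuw and Van Driessen \cite{Rous06} replaces $\theta$ by the least squares fit to the $h$ observations with the smallest residuals. By Lemma~\ref{lem1}, every local minimum is a fixed point of this step. The iteration is usually started from an exact fit to $p$ observations, and there are only $\binom{n}{p}$ such fits. For the data behind (\ref{equ12}), with any fixed rule for ties, all these starts together reach a vanishing fraction of the local minima.

\paragraph*{Exchange algorithms.}
The method of Hawkins \cite{Hawk94} improves an $h$-subset by exchanging observations, and so can escape from some local minima. For an $h$-subset $I$ put $G_{I}=\sum_{i\in I}r_{i}^{q}$. Call $I$ {\it $b$-stable\/} if $\min G_{I'}>\min G_{I}$ for every $h$-subset $I'$ with $1\leq|I\setminus I'|<b$. Exchanges of bounded size do not restore the order $n^{p}$.

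\begin{theorem}\label{the3}
For fixed $p\geq1$, $b\geq2$ and $1<q<\infty$, and for $h=\lfloor n/2\rfloor+1$, there are data in general position with $n^{p}e^{\Omega(\sqrt{\log n})}$ subsets that are $b$-stable.
\end{theorem}

\begin{proof}
In the construction behind (\ref{equ9}), choose the $\xi_{i}$ so that $b\sum_{i}\xi_{i}^{q}<1$. Repeat every copy and every leverage point $b$ times, and replace the numbers of constant residuals by
\[
n_{1}=h-b\big(2p+a(j+1)\big),\qquad n_{2}=k-b\big(2p(m-1)+a(\nu-j-1)\big).
\]
This is possible if $b(a\nu+2pm)\leq\mu$. Fix a vertex $v$ with tied functions $\ell_{0},\ldots,\ell_{p}$ and common value $z$, and a nonnegative integer vector $\lambda$ with sum $a$. Let $I$ consist, with all repetitions, of the leverage points of $v$, the other residuals whose limits at $v$ lie in $(1,z)$, and the first $\lambda_{i}$ copies of each $\ell_{i}$. Then $|I|=h$. We claim that $I$ is $b$-stable for small $\delta$.

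Otherwise some fixed $I'$ with $1\leq|I\setminus I'|<b$ satisfies $\min G_{I'}\leq\min G_{I}\leq G_{I}(v)$ along a sequence $\delta\to0$. The set $I'$ keeps a repetition of every leverage point of $v$, so the minimizer of $G_{I'}$ tends to $v$. Hence $I'$ contains no leverage point of another vertex.

The leverage points of $v$ contribute less than $1$ to the limit of $G_{I}(v)$. The other members of $I$ have the smallest limits among the remaining residuals, and all such limits exceed $1$. So $I'$ must contain all leverage points of $v$. Since $\psi_{l}(\tau)\geq\psi_{l}(0)$, a comparison of limits then shows that $I'$ differs from $I$ only among the copies of $\ell_{0},\ldots,\ell_{p}$.

Suppose that $I'$ contains $b\lambda_{i}'$ residuals $\ell_{i}+\delta s$, and that their shifts $s$ have the sum $b\zeta_{i}$. By strict convexity, $\zeta_{i}\geq\lambda_{i}'(\lambda_{i}'+1)/2$, with equality only if $\lambda_{i}'$ is an integer and the first $\lambda_{i}'$ copies are taken in full. Since $|\lambda_{i}'-\lambda_{i}|<1$ and $I'\neq I$, the inequality is strict for some $i$. As in (\ref{equ7}),
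\[
G_{I'}(v+\delta u)=C(\delta)+\delta bqz^{q-1}\Big(\tfrac{1}{2}\|\omega\|^{2}+\sum_{i=0}^{p}(\lambda_{i}'\omega_{i}+\zeta_{i})\Big)+o(\delta),\qquad\omega=\omega(u),
\]
and $G_{I}$ has the corresponding expansion with the same $C(\delta)$. The minimum of the bracket over $H$ equals $a^{2}/(2p+2)+a/2$ for $I$, and is strictly larger for $I'$. When convex functions converge locally uniformly to a strictly convex quadratic polynomial, their minimum values converge. Thus $\min G_{I'}>\min G_{I}$ for small $\delta$, a contradiction.

All the subsets compared have designs of rank $p$, so the strict inequalities survive a small perturbation into general position. We obtain $m\binom{p+a}{p}$ subsets that are $b$-stable. Take the largest $\nu$ with $4p\nu^{p+1}\leq\lfloor\mu/b\rfloor$, and choose $m$ and $a$ as in Theorem~\ref{the1}, with $\lfloor\mu/b\rfloor$ in place of $\mu$. The count is then $\Omega(n^{p}e_{p+1}(\nu)/\nu^{p})$, and T\'{o}th's bound completes the proof.
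\end{proof}

Two questions are left open. Theorem~\ref{the1} does not decide whether the largest number of local minima of LTS has the same order as $e_{p+1}(n)$. Also, our designs have no constant column. For LTS with an intercept the bound $O(n^{p})$ holds when $p\leq2$ \cite{Hoss95}, and the present results do not settle the case $p\geq3$.

\end{document}
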